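\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\SPD}{\mathbb S_{++}^{2}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\proofstep}[2]{\par\addvspace{\medskipamount}\noindent
 \underline{\textit{Step~#1: #2.}}\hspace{0.6em}\ignorespaces}

\title{BFGS can converge to non-Clarke-stationary points\\ of a strongly convex function with probability one}
\author{Claude}
\date{Autonomous unpublished manuscript}

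\begin{document}
\maketitle

\begin{abstract}
There is a strongly convex function on $\R^2$ on which randomly initialized BFGS, with the Armijo--Wolfe line search of Lewis and Overton, converges almost surely to a point other than the minimizer. Such a function exists for all line-search parameters with $c_1<1/2$ and for every initialization whose starting point has no atoms. Among strongly convex semialgebraic functions on $\R^2$, the failure probability under Gaussian--Wishart initialization can be arbitrarily close to one, but cannot equal one. This strengthens Lai's nonconvex example of failure with positive probability.
\end{abstract}

\section{Introduction and main result}
We study the Broyden--Fletcher--Goldfarb--Shanno (BFGS) method for minimizing a convex, possibly nonsmooth function $f$. When $f$ is twice continuously differentiable and has bounded sublevel sets, Powell \cite{Powell} proved that any Armijo--Wolfe line search drives the function values to the minimum. The local superlinear theory uses an Armijo parameter $c_1<1/2$, so that unit steps are eventually accepted \cite{DM}.

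Lewis and Overton \cite{LO} observed that the method is also reliable on nonsmooth problems if it is started at random. Their Challenge~7.1(2) asks for a proof that all cluster points are almost surely Clarke stationary when $f$ is locally Lipschitz and semialgebraic with bounded sublevel sets.

Convergence is now known for several nonsmooth classes. Guo and Lewis \cite{GL} treated the Euclidean norm. Xie \cite{Xie} treated $x_1^2+|x_2|$, all norms and, locally, nondegenerate maxima of smooth convex functions in the plane.

On the negative side, BFGS can cycle on smooth nonconvex functions \cite{Dai,Mas}. Lai \cite[Theorem~1.1]{Lai} refuted the assertion of Lewis and Overton with a nonconvex semialgebraic function on $\R^2$. For $c_1\le0.03$ and $c_2\ge0.6$, all runs from a small open set of initial states converge to a nonstationary point. Xie \cite[Theorems~10--12]{Xie} then gave convex examples. One is polyhedral and works for $c_1\le1/3$. Two others, one of them strongly convex, have failing runs arbitrarily near the minimizer. These runs start from specially constructed states. All of these results are compatible with the view that failure is rare and is cured by a few random restarts.

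We show that failure can be certain, even on a strongly convex function of two variables. On such a function, almost surely none of infinitely many independent restarts converges to the minimizer.

\subsection{Algorithm and main result}
Let $\SPD$ denote the positive definite $2\times2$ matrices. A \emph{state} is a pair $(x,H)\in\R^2\times\SPD$. The algorithm is the one studied in \cite{Lai}, whose line search is \cite[Algorithm~4.6]{LO}.

\medskip\noindent\textbf{Algorithm 1.} Given a state $(x^0,H^0)$ and $0<c_1<c_2<1$, do the following for $k=0,1,\ldots$
\begin{enumerate}
\item Put $g^k=\nabla f(x^k)$, and stop if it is zero. Put $p^k=-H^kg^k$ and $\varphi(\alpha)=f(x^k+\alpha p^k)$.
\item Starting from $(\alpha_-,\alpha_+,\alpha)=(0,\infty,1)$, test
\[
 \varphi(\alpha)<\varphi(0)+c_1\alpha\varphi'(0)\quad\text{(Armijo)},\qquad
 \varphi'(\alpha)\text{ exists and exceeds }c_2\varphi'(0)\quad\text{(Wolfe)}.
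\]
If Armijo fails, put $\alpha_+=\alpha$. If only Wolfe fails, put $\alpha_-=\alpha$. The next trial is $(\alpha_-+\alpha_+)/2$ if $\alpha_+<\infty$, and $2\alpha_-$ otherwise. Let $\alpha^k$ be the first trial that passes both tests.
\item With $s=s^k=\alpha^kp^k$, $x^{k+1}=x^k+s$ and $y=y^k=\nabla f(x^{k+1})-g^k$, put
\[
 H^{k+1}=\Bigl(I-\frac{sy^T}{s^Ty}\Bigr)H^k\Bigl(I-\frac{ys^T}{s^Ty}\Bigr)+\frac{ss^T}{s^Ty}.
\]
\end{enumerate}

A strongly convex function on $\R^2$ is coercive and locally Lipschitz, and its minimizer is its only Clarke-stationary point. A run \emph{succeeds} if it stops at the minimizer or converges to it. It \emph{fails} if it is well defined, infinite and convergent, and its limit is not Clarke stationary. Let
\[
 \cP=\{(c_1,c_2):0<c_1<1/2,\ c_1<c_2<1\}.
\]

\begin{theorem}\label{thm:main}
Let the input $(x^0,H^0,c_1,c_2)$ have any Borel law on $\R^2\times\SPD\times\cP$ under which $x^0$ has no atoms.
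\begin{enumerate}
\item[(a)] There is a strongly convex $f:\R^2\to\R$ on which Algorithm~1 fails with probability one. Outside any neighborhood of its minimizer, $f$ agrees with a semialgebraic function that is $C^2$ except at finitely many points.
\item[(b)] For every $\varepsilon>0$ there is a strongly convex semialgebraic $f:\R^2\to\R$, of class $C^2$ except at two points, on which Algorithm~1 fails with probability at least $1-\varepsilon$. If $(c_1,c_2)$ is fixed, one exceptional point suffices, and the run converges to it with probability at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}

The two parts cannot be merged when $x^0$ is Gaussian.

\begin{theorem}\label{thm:sharp}
If $f:\R^2\to\R$ is strongly convex and semialgebraic, then its minimizer has a neighborhood from which every well-defined infinite run succeeds.
\end{theorem}

\begin{remark}[Choice of the law]
Theorem~\ref{thm:main} covers a Gaussian $x^0$ with either a Wishart $H^0$ or $H^0=I$. Drawing $(c_1,c_2)$ independently from a mixture of the uniform law and atoms at the rational pairs gives a single function in (a) that works for every rational pair and almost every pair in $\cP$. The open-set statement of \cite[Theorem~1.1]{Lai} follows, with a strongly convex objective, from Proposition~\ref{prop:trap} with $h=\sqrt2$, $\eta=0.6$ and $P=\varepsilon_0I$.
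\end{remark}

The proof first builds a convex trap and then leads almost all runs into traps. Section~\ref{sec:cycle} gives two explicit shrinking cycles. As in \cite{Lai}, they come from an involution and are to be stabilized through the Hessians at the cycle points. Lai's choice includes negative curvature, which convexity forbids. Section~\ref{sec:stab} therefore splits each cycle into a long one with distinct rays, along which nonnegative curvatures annihilate all perturbations transverse to scaling. This is a sign-constrained form of deadbeat control by periodic output feedback \cite{MAW}. Section~\ref{sec:real} realizes the long cycle by a convex function.

Section~\ref{sec:amp} contains the main new step. A superlinearly convergent run skips most length scales, so a small modification near the minimizer, made at a well-chosen scale, is entered almost exactly at its center. One such modification brings $H$ close to a known matrix, and a second places the trap at the resulting state. Section~\ref{sec:completion} iterates this. Copying a corner at shrinking scales, by the scaling that preserves $H$, is an idea from \cite[Section~6]{Xie}. Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp} using the moving comparison fields of \cite[Section~4]{Xie}. The finite computations are exact and are listed in Appendix~\ref{app}.

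\section{Construction and proof}
``Homogeneous'' means positively homogeneous of degree one. Write $a\wedge b=a_1b_2-a_2b_1$ and
\[
 D^k=\det H^k,\quad B^k=(H^k)^{-1},\quad \gamma^k=(g^k)^TH^kg^k,\quad d^k=-(g^k)^Ts^k=\alpha^k\gamma^k.
\]
The secant equation $H^{k+1}y^k=s^k$ and the usual determinant formula give
\begin{equation}\label{eq:rec}
 D^{k+1}=\frac{\alpha^kd^kD^k}{(s^k)^Ty^k},\qquad
 (y^k)^Tp^{k+1}=-(s^k)^Tg^{k+1},\qquad
 s^k\wedge p^{k+1}=D^{k+1}g^k\wedge g^{k+1}.
\end{equation}
These equations determine $(D^{k+1},p^{k+1})$. For $g\ne0$, the map $H\mapsto(-Hg,\det H)$ is a diffeomorphism of $\SPD$ onto $\{(p,D):g^Tp<0<D\}$. Hence \eqref{eq:rec} is equivalent to the update. We also use its inverse form,
\begin{equation}\label{eq:B}
 B^{k+1}=\widehat B^k+\frac{y^k(y^k)^T}{(s^k)^Ty^k},\qquad
 \widehat B^k=B^k-\frac{g^k(g^k)^T}{\gamma^k}\succeq0,\qquad \widehat B^ks^k=0.
\end{equation}
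The \emph{essential points} of a run are $x^0$ and all trial points that pass the Armijo test.

\begin{lemma}[Basic properties]\label{lem:basic}
Let $f$ and $\tilde f$ be convex.
\begin{enumerate}
\item[(i)] If $\tilde f(x)=\sigma f(Tx+a)+b$ with $\sigma>0$ and $T$ invertible, then $(x,H)\mapsto(Tx+a,\sigma THT^T)$ carries runs on $\tilde f$ to runs on $f$.
\item[(ii)] A run on $f$ is also a run on $\tilde f$ if $\tilde f\ge f$ with equality near each essential point. The same holds if $\tilde f=f$ near $\{f\le f(x^0)\}$.
\item[(iii)] Let $f$ be coercive and differentiable outside a finite set $V$, at whose points $\partial f$ has nonempty interior. Then every run with $x^0\notin V$ is well defined.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows by substitution. In (ii), a trial that fails Armijo for $f$ also fails it for $\tilde f$, and all other trials see the same data.

For (iii), Armijo holds exactly on a bounded interval $(0,\bar\alpha)$. An endless search would have $\alpha_-<\bar\alpha\le\alpha_+$ and $\alpha_-\uparrow\bar\alpha$. But the left derivative of $\varphi$ at $\bar\alpha$ is at least $c_1\varphi'(0)>c_2\varphi'(0)$, so Wolfe holds just to the left of $\bar\alpha$. Thus each search ends. It does not end in $V$, where no line derivative exists.
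\end{proof}

\begin{lemma}[Convergence of the iterates]\label{lem:conv}
An infinite run on a strongly convex $f:\R^2\to\R$ converges, provided that $f$ is $C^2$ near all but finitely many points of $\{f=\lim_kf(x^k)\}$.
\end{lemma}
\begin{proof}
Armijo gives $\sum d^k<\infty$, and strong convexity with descent gives $\norm{s^k}^2=O(d^k)$. Hence $s^k\to0$ and the cluster set is connected. Suppose it is not a point. Choose a cluster point $z$ near which $f$ is $C^2$. Choose a closed disc centered at $z$ that omits some cluster point and near which $f$ is $C^2$ with $\nabla f^T\nabla f(z)>0$. There are index intervals $[j,l]$, with $j\to\infty$, on which the iterates stay in the disc, such that $x^j\to z$ and $x^l$ tends to a boundary point $z'$. Below, $C$ denotes constants independent of the interval.

For $j-1\le k\le l$ we have $\norm{y^k}\le C\norm{s^k}$ and $(s^k)^Ty^k\ge\norm{s^k}^2/C$. Wolfe then gives $d^k\le C\norm{s^k}^2$. Put $t^k=s^{k-1}/\norm{s^{k-1}}$. It follows that $(g^k)^Tt^k$ and $(g^k)^Tt^{k+1}$ tend to zero uniformly for $j\le k\le l$, and hence so does $t^k\wedge t^{k+1}$. By \eqref{eq:B},
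\[
 \alpha^kd^k=(s^k)^TB^ks^k\ge\frac{((y^{k-1})^Ts^k)^2}{(s^{k-1})^Ty^{k-1}}\ge\frac{\norm{s^k}^2}{C}.
\]
Thus $\alpha^k\ge1/C$, and $\Gamma=\sum_{k=j}^l\gamma^k\to0$.

For $j\le i\le l$, the secant equation gives $(t^i)^TB^it^i\le C$. Summing \eqref{eq:B} yields
\[
 \sum_{k=i}^l((g^k)^Tt^i)^2/\gamma^k\le C(l-i+1).
\]
Let $i<i'\le l$ and $n=l-i'+1$, and suppose $l-i+1\le2n$. By Cauchy--Schwarz, some $k\in[i',l]$ satisfies $|(g^k)^Tt^i|+|(g^k)^Tt^{i'}|\le C\sqrt{\Gamma/n}$. Therefore $|t^i\wedge t^{i'}|\le C\sqrt{\Gamma/n}$. Adding these bounds for $n=1,2,4,\ldots$ gives $|t^j\wedge t^l|\le C\sqrt\Gamma\to0$. So $\nabla f(z')$ is a positive multiple of $\nabla f(z)$. This is impossible for distinct points on one level set of a strictly convex function.
\end{proof}

\subsection{Two exact cycles}\label{sec:cycle}
The case $h=\sqrt2$ below serves for $c_1\le1/3$, and the case $h=1$ for $c_1\ge1/3$. Set
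\begin{gather*}
 Q=1-h,\qquad\kappa=\frac1{2-h},\qquad\rho=\frac h4,\qquad R=\begin{pmatrix}-1&0\\Q&1\end{pmatrix},\qquad \mu=\frac{5+4\sqrt2}7,\\
 g^0=(0,1)^T,\qquad p^0=(4,-4)^T,\qquad D^0=8\kappa h,\qquad\alpha^0=1/4,\\
 g^1=(1,0)^T,\qquad p^1=\kappa(-1,Q)^T,\qquad D^1=\kappa h,\qquad\alpha^1=h^2/2.
\end{gather*}
The positions, and vectors $q^k$ perpendicular to them, are as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$h$&$x^0$&$x^1$&$q^0$&$q^1$\\\midrule
$\sqrt2$&$(\mu-1,\mu+1)$&$(\mu,\mu)$&$(1,(1-\sqrt2)/2)$&$(1,-1)$\\
$1$&$(-2/5,4/3)$&$(3/5,1/3)$&$(10,3)$&$(5,-9)$\\\bottomrule
\end{tabular}
\end{center}
Note that $R^2=I$. Extend the data to all $k$ by
\begin{equation}\label{eq:sym}
 (x,p,D,g,q,\alpha)^{k+2}=(\rho Rx^k,\rho Rp^k,\rho^2D^k,R^Tg^k,R^Tq^k,\alpha^k).
\end{equation}
Let $\Phi_*(x)=\max_{0\le k<4}(g^k)^Tx$. In any line search, call $(\varphi(\alpha)-\varphi(0))/(\alpha\varphi'(0))$ the \emph{Armijo ratio} at $\alpha$, and $(g^{k+1})^Tp^k/(g^k)^Tp^k$ the \emph{Wolfe ratio}. For the cycles we read $\varphi'(0)$ as $(g^k)^Tp^k$.

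\begin{lemma}[Exact cycles]\label{lem:cycle}
These data satisfy \eqref{eq:rec} and $x^{k+1}=x^k+\alpha^kp^k$, with Wolfe ratios $-1$ and $0$ alternately. For $k\not\equiv l\pmod4$ we have $(g^k-g^l)^Tx^k>0$, except for equality in two cases:
\begin{equation}\label{eq:ties}
 h=\sqrt2,\ k\text{ odd},\ l\equiv k-1;\qquad\qquad h=1,\ k\text{ even},\ l\equiv k+2.
\end{equation}
The Armijo ratios of $\Phi_*$ are
\begin{center}
\begin{tabular}{ccccc}
\toprule
$h$&even $k$, at $\alpha^k$&even $k$, at $2\alpha^k$&odd $k$, at $\alpha^k$&odd $k$, at $2\alpha^k$\\\midrule
$\sqrt2$&$1$&$0$&$(4-\sqrt2)/7$&not needed\\
$1$&$11/15$&$-2/15$&$8/15$&$1/5$\\\bottomrule
\end{tabular}
\end{center}
\end{lemma}
\begin{proof}
By \eqref{eq:sym} it suffices to take $k=0,1$. We have $g^2=(Q,1)^T$, $g^3=(-1,0)^T$, $p^2=-h(1,h)^T$ and $\kappa(1+Q)=1$. The two sides of the three equations \eqref{eq:rec} equal $(\kappa h,-1,-\kappa h)$ for $k=0$ and $(\alpha^1\kappa h,0,\alpha^1\kappa h)$ for $k=1$. Both $x^1+\alpha^1p^1$ and $\rho Rx^0$ equal $(\mu-1-\sqrt2/2,\mu-\sqrt2/2)^T$ if $h=\sqrt2$, and $(1/10,1/3)^T$ if $h=1$. The inequalities are read off the table of positions.

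For $h=\sqrt2$, the values of $\Phi_*$ at $x^0,x^1,x^2$ and $x^0+2s^0$ are $\mu+1$, $\mu$, $(2-\sqrt2)\mu$ and $\mu+1$. For $h=1$ they are $4/3$, $3/5$, $1/3$ and $8/5$, and $\Phi_*(x^1+2s^1)=2/5$. Since $d^0=1$ and $d^1=\alpha^1\kappa$, the ratios follow.
\end{proof}

\subsection{Stabilization by nonnegative curvature}\label{sec:stab}
Consider a smooth one-parameter family of solutions of \eqref{eq:rec} and $x^{k+1}=x^k+\alpha^kp^k$ through one of the cycles, with the $\alpha^k$ fixed. A dot denotes the derivative at the cycle. Suppose that $\dot g^{2j}=a_jq^{2j}$ and $\dot g^{2j+1}=b_jq^{2j+1}$, and put
\[
 \xi_j=\rho^{-j}(q^{2j})^T\dot x^{2j},\qquad \zeta_j=\rho^{-j}(q^{2j+1})^T\dot x^{2j+1}.
\]
Appendix~\ref{app} gives coordinates $X_j\in\R^4$ for the variation at time $2j$, transported to time $0$ by \eqref{eq:sym} and taken modulo the scaling $(x,H)\mapsto(\lambda x,\lambda H)$. If $a_j=0$, then $X_j=0$ exactly for variations tangent to this scaling. The linearized recursion has the form
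\begin{equation}\label{eq:lin}
 X_{j+1}=MX_j+a_ju+b_jv,\qquad \xi_j=e_1^TX_j,\qquad\zeta_j=w^TX_j-\nu a_j,
\end{equation}
with $\nu>0$. For $h=\sqrt2$, the variation of $(g^{2j+1})^T(x^{2j}+2s^{2j})-(g^{2j})^Tx^{2j}$ is $\rho^j\omega_j$, where
\begin{equation}\label{eq:omega}
 \omega_j=\zeta_j+e_3^TX_j-(1+\sqrt2)a_j+2b_j.
\end{equation}

\begin{proposition}[Certificate]\label{prop:cert}
For both values of $h$:
\begin{enumerate}
\item[(i)] The rows $e_1^TM^j$, $0\le j\le3$, are linearly independent.
\item[(ii)] Some $Y$ satisfies $MY+u=0$, $w^TY=\nu$ and $e_1^TY>0$, and $Mv,u,v,Y$ are linearly independent.
\item[(iii)] The unique $(b_0,a_1,b_1,a_2)$ for which $X_0=0$ and $a_0=1$ lead to $X_2=a_2Y$ gives $b_0,a_2<0$ and $\xi_1,a_1,\zeta_1,b_1>0$.
\item[(iv)] $I-M$ is invertible. If $h=\sqrt2$, the constant solution with $(a_j,b_j)=(-1,0)$ has $\zeta_j,\omega_j>0$.
\end{enumerate}
\end{proposition}

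This is proved in Appendix~\ref{app}. We mark the solution in (iii) by a star; it also has $\zeta_0^*<0$ and $\xi_2^*<0$. Nonnegative curvature at the cycle points corresponds to the feedback
\begin{equation}\label{eq:feedback}
 a_j=\beta_{2j}\xi_j,\qquad b_j=\beta_{2j+1}\zeta_j,\qquad\beta_k\ge0.
\end{equation}

\begin{lemma}[Annihilation]\label{lem:dead}
There are an even $n\ge4$ and $\beta_0,\ldots,\beta_{2n-1}\ge0$ such that \eqref{eq:lin} and \eqref{eq:feedback} give $X_n=0$ for every $X_0$.
\end{lemma}
\begin{proof}
We first send a single $X_0\ne0$ to zero. By Proposition~\ref{prop:cert}(i), after at most three blocks with zero gains we may assume $\xi_0\ne0$. Take $\beta_0$ large and divide the solution by $a_0$, so that $a_0=1$ and $X_0$ is near zero. By (ii), some $(b_0,a_1,b_1,a_2)$ near the starred values gives $X_2=a_2Y$. By (iii), the quotients $b_0/\zeta_0$, $a_1/\xi_1$, $b_1/\zeta_1$ and $a_2/\xi_2$ are positive, so they are admissible gains. With $b_2=0$ we obtain $X_3=a_2(MY+u)=0$.

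Any finite list of gains defines a linear map of $\R^4$. Appending a list that annihilates a nonzero vector of its range lowers its rank. At most four lists therefore give the zero map, and we pad with zeros.
\end{proof}

Different curvatures can only be assigned to different rays, and convexity requires the gradients to vary monotonically from ray to ray. The next lemma arranges both to first order.

\begin{lemma}[A monotone periodic solution]\label{lem:mono}
For each even $n\ge4$, system \eqref{eq:lin} has an $n$-periodic solution such that
\begin{equation}\label{eq:mono}
 (a_i-a_j)(\xi_i-\xi_j)>0,\qquad(b_i-b_j)(\zeta_i-\zeta_j)>0
\end{equation}
whenever $i-j$ is even and not divisible by $n$. Moreover $a_j,b_j<0$ for all $j$, and $\zeta_j,\omega_j>0$ for all $j$ if $h=\sqrt2$.
\end{lemma}
\begin{proof}
Put $\beta=-b_0^*/\nu>0$. The constant feedback $a=\Gamma\xi$, $b=\beta\zeta$ has the matrix $M+\beta vw^T+\Gamma X_1^*e_1^T$. The rank-one matrix $X_1^*e_1^T$ has the simple eigenvalue $\xi_1^*>0$. So for large $\Gamma$ there is a real eigenvalue $\lambda\sim\Gamma\xi_1^*$, with an eigenvector $Z=O(1/\Gamma)$ normalized by $\Gamma e_1^TZ=1$. Set
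\[
 X_j=\lambda^jZ,\quad a_j=\lambda^j\quad(j\le0),\qquad b_j=\beta\zeta_j\quad(j\le-1).
\]
Let $m=2-n$. By Proposition~\ref{prop:cert}(ii), choose $(b_0,a_1,b_1,a_2)$ so that $X_2=X_m+(a_2-a_m)Y$, and put $b_2=b_m$. Then $\zeta_2=\zeta_m$ and $X_3=X_{m+1}$, so the indices $m<j\le2$ form one period. As $\Gamma\to\infty$, the four chosen numbers and $X_0,X_1,X_2$ tend to their starred values.

The points $(\xi_j,a_j)=\lambda^j(1/\Gamma,1)$ with $j\le0$ increase strictly with $j$ and lie in the positive quadrant. Those with odd $j$ tend to zero, whereas $(\xi_1,a_1)$ has a limit with positive entries. The point $(\xi_2,a_2)$ has negative entries. This proves the first inequality in \eqref{eq:mono} for large $\Gamma$.

The points $(\zeta_j,b_j)$ with $m<j\le-1$ or $j=2$ are distinct, lie on a line of slope $\beta$ and tend to zero. The limit of $(\zeta_0,b_0)$ has negative entries, and that of $(\zeta_1,b_1)$ has positive entries. This proves the second inequality.

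Adding a constant solution does not affect \eqref{eq:mono}. By Proposition~\ref{prop:cert}(iv), the remaining signs are obtained by adding a large multiple of the constant solution with $a_j=-1$ and $b_j$ small and negative.
\end{proof}

\subsection{Realizing a convex trap}\label{sec:real}
For $\eta\in(0,1)$ define
\[
 \cP_{\sqrt2}=\{(c_1,c_2)\in\cP:c_1\le1/3,\ c_2\ge\eta\},\qquad\cP_1=\{(c_1,c_2)\in\cP:c_1\ge1/3\}.
\]

\begin{proposition}[Trap]\label{prop:trap}
For each $\eta$ and $h$ there are a convex homogeneous semialgebraic function $\Phi$, a nonempty open set $\mathcal U$ of states and $\varepsilon_0>0$ with the following properties. The function $\Phi$ is $C^2$ away from $0$, and $\partial\Phi(0)$ has nonempty interior and does not contain $0$. If $0\preceq P\preceq\varepsilon_0I$ and $(c_1,c_2)\in\cP_h$, then every run on $\Phi(x)+x^TPx$ from $\mathcal U$ is infinite and converges to $0$, and its only essential points are its iterates.
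\end{proposition}
\begin{proof}
\proofstep{1}{A long attracting cycle}
Take $n$ and the $\beta_k$ from Lemma~\ref{lem:dead}, and the solution from Lemma~\ref{lem:mono}. Indices $k$ are taken modulo $N=2n$. Write $(A_{2j},\Xi_{2j})=(a_j,\xi_j)$ and $(A_{2j+1},\Xi_{2j+1})=(b_j,\zeta_j)$. By \eqref{eq:mono}, there are numbers $C_k$ with
\begin{equation}\label{eq:lines}
 A_k\Xi_k-C_k>A_l\Xi_k-C_l\qquad(l\equiv k\bmod4,\ l\ne k).
\end{equation}
Indeed, order each residue class by $\Xi_k$, and let consecutive lines $\Xi\mapsto A_k\Xi-C_k$ cross at the midpoints. Choose $4$-periodic vectors $\ell^k$ with $(\ell^k)^Tx^k=\rho^{\lfloor k/2\rfloor}$. On the half-plane $(\ell^k)^Tx>0$, define the convex homogeneous function
\[
 \phi_{k,t}(x)=(g^k+tA_kq^k-t^2C_k\ell^k)^Tx+\beta_k\frac{((q^k-t\Xi_k\ell^k)^Tx)^2}{2(\ell^k)^Tx}.
\]
Perform $N$ BFGS steps with step sizes $\alpha^k$, using $\nabla\phi_{k,t}$ at the $k$th point. Then rescale the final state into the slice $\{\operatorname{tr}H=\operatorname{tr}H^0\}$. Near the initial state of the cycle, this defines a \emph{return map} on the slice, smooth in the state and in $t$.

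For $t=0$ that state is fixed, and variations obey \eqref{eq:feedback}. So the derivative of the return map vanishes by Lemma~\ref{lem:dead}. For small $t$, the implicit function theorem gives a fixed point, smooth in $t$, at which the derivative has norm below $1/2$. Let $x^k(t)$ and $g^k(t)$ be the points and gradients of its orbit. Over one period the state shrinks by a factor near $\rho^n<1/2$.

\proofstep{2}{Convex position and descent}
Differentiating the orbit at $t=0$ gives an $n$-periodic solution $(A_k',\Xi_k')$ of \eqref{eq:lin} with $A'_k-A_k=\beta_k(\Xi'_k-\Xi_k)$. Its difference from the chosen solution is periodic and obeys \eqref{eq:feedback}, so it is zero. Hence the points $\hat x^k=x^k(t)/(\ell^k)^Tx^k(t)$ and the gradients satisfy
\[
 (q^k)^T\hat x^k=t\Xi_k+O(t^2),\qquad g^k(t)=g^k+(tA_k+O(t^2))q^k-(t^2C_k+O(t^3))\ell^k.
\]
We claim that for small $t>0$,
\begin{equation}\label{eq:strict}
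 (g^k(t)-g^l(t))^T\hat x^k>0\qquad(l\ne k).
\end{equation}
If $l\equiv k\bmod4$, the left side is $t^2((A_k-A_l)\Xi_k-C_k+C_l)+O(t^3)$, and \eqref{eq:lines} applies. In the first case of \eqref{eq:ties} we have $g^k-g^l=q^k$, and the left side is $t(\Xi_k-A_l(q^0)^Tx^1)+O(t^2)$, where $(q^0)^Tx^1=(1+\sqrt2)/2$. In the second case $g^k=g^l$, and it is $-tA_l(q^0)^TRx^0+O(t^2)=-8tA_l+O(t^2)$. Both are positive by Lemma~\ref{lem:mono}. All other cases are strict already at $t=0$.

Every $g^k(t)$ has a positive second coordinate. It is near $1$ for even $k$, and equals $tA_kq^1_2+O(t^2)$ for odd $k$. Thus $\Phi_t(x)=\max_kg^k(t)^Tx$ satisfies $\Phi_t(0,-1)<0$.

\proofstep{3}{The line search}
As $t\downarrow0$, $\Phi_t\to\Phi_*$ locally uniformly. By Lemma~\ref{lem:cycle}, the following hold for $\Phi_t$ along the orbit when $t$ is small.
\begin{itemize}
\item All Wolfe ratios are below $\min\{\eta,1/3\}$.
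\item If $h=1$, the Armijo ratio exceeds $1/2$ at $\alpha^k$ and is below $1/3$ at $2\alpha^k$.
\item If $h=\sqrt2$, it exceeds $1/3$ at $\alpha^k$ and, for even $k$, is negative at $2\alpha^k$.
\end{itemize}
The last assertion uses $\omega_j>0$ and $\Phi_t(x)\ge g^{2j+1}(t)^Tx$. Call these strict inequalities (L). For a convex function the Armijo ratio is nonincreasing in $\alpha$. So under (L), for every pair in $\cP_h$, those trials among $1,1/2,1/4$ that exceed $\alpha^k$ fail Armijo, and $\alpha^k$ is accepted. Fix $t>0$ satisfying all the requirements so far.

\proofstep{4}{The objective}
Let $z^k$ be the unit vector along $x^k(t)$. The Hessian of $\phi_{k,t}$ at $z^k$ is positive semidefinite and annihilates $z^k$. Let $\beta_k'$ be its trace. For $\sigma>0$ put
\[
 \phi_k(x)=g^k(t)^Tx+\beta_k'\Bigl(\sqrt{\sigma^2((z^k)^Tx)^2+\sigma(z^k\wedge x)^2}-\sigma(z^k)^Tx\Bigr).
\]
This function is convex, homogeneous and smooth away from $0$. It has the same gradient and Hessian as $\phi_{k,t}$ at $z^k$, and it tends to $g^k(t)^Tx$ as $\sigma\to0$. Fix $\sigma$ small and put $\Psi=\max_k\phi_k$. By \eqref{eq:strict}, $\Psi=\phi_k$ near $z^k$. Also $\Psi(0,-1)<0$, and (L) holds for $\Psi$.

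The return map for $\Psi$ has the same fixed point and derivative as in Step~1. Hence it sends a small closed ball $\mathcal N$ of the slice into its interior, with (L) valid at all $N$ steps and shrink factor below $1/2$. Pointwise convergence of differentiable convex functions to a differentiable one implies locally uniform convergence of their gradients \cite[Theorem~25.7]{Rock}. By compactness, these properties of $\mathcal N$ therefore persist for all convex functions that are differentiable away from $0$ and close enough to $\Psi$ on a fixed large disc.

Let $\bar g$ be interior to the convex hull of the $g^k(t)$. For a large integer $m$, set
\[
 \Phi(x)=\bar g^Tx+\Bigl(\sum_k\max\{0,\phi_k(x)-\bar g^Tx\}^m\Bigr)^{1/m}.
\]
The sum is positive for $x\ne0$. So $\Phi$ is convex, homogeneous, semialgebraic and $C^2$ away from $0$, with $\bar g$ interior to $\partial\Phi(0)$. It tends to $\Psi$ as $m\to\infty$. Hence we may assume $\Phi(0,-1)<0$, which gives $0\notin\partial\Phi(0)$. We may also assume that $\mathcal N$ keeps its properties for all $\Phi(x)+x^TPx$ with $0\preceq P\preceq\varepsilon_0I$, for some $\varepsilon_0>0$.

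By Lemma~\ref{lem:basic}(i), the run on $\Phi(x)+x^TPx$ from $\lambda(x,H)$ is $\lambda$ times the run on $\Phi(x)+\lambda x^TPx$ from $(x,H)$. So for $\lambda\le1$, $N$ steps take $\lambda\mathcal N$ into $\bigcup_{0<\lambda'\le\lambda/2}\lambda'\mathcal N$, through points of norm $O(\lambda)$. Take $\mathcal U$ to be the interior of $\bigcup_{0<\lambda\le1}\lambda\mathcal N$.
\end{proof}

\subsection{Leading the runs into the trap}\label{sec:amp}
Fix the law in Theorem~\ref{thm:main}, and write $\norm x_K^2=x^TKx$. Let $\cF$ consist of the semialgebraic $f:\R^2\to\R$ such that
\begin{itemize}
\item $f-\frac12\norm\cdot^2$ is convex;
\item $f$ is $C^2$ outside a finite set $V_f$, at whose points $\partial f$ has nonempty interior;
\item near its minimizer $z_f$, $f(x)=f(z_f)+\frac12\norm{x-z_f}_{K_f}^2$ with $K_f\succeq3I$.
\end{itemize}
Almost surely $x^0\notin V_f\cup\{z_f\}$. By Lemmas~\ref{lem:basic} and~\ref{lem:conv}, the run on $f\in\cF$ then either succeeds or fails. All events below are Borel, since the trial points depend measurably on the data.

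Put $E_K(H)=K^{1/2}HK^{1/2}-I$. The next lemma is the quadratic case of the classical superlinear analysis \cite{DM}.

\begin{lemma}[Quadratic phase]\label{lem:quad}
Suppose $f\in\cF$ equals its quadratic near $\{f\le f(x^0)\}$, and put $K=K_f$. Then $E_K(H^{k+1})=\Pi^kE_K(H^k)\Pi^k$, where $\Pi^k$ is the orthogonal projection onto $(K^{1/2}s^k)^\perp$. The $H^k$ stay in a compact subset of $\SPD$. The run either stops at $z_f$, or eventually accepts every unit trial and satisfies $\norm{x^{k+1}-z_f}=o(\norm{x^k-z_f})$.
\end{lemma}
\begin{proof}
Change coordinates so that $K=I$ and $z_f=0$. Since $y^k=s^k$, we have $H^{k+1}=\Pi^kH^k\Pi^k+I-\Pi^k$. This gives the first two assertions. With $E^k=H^k-I$, it also gives, in the Frobenius norm,
\[
 \norm{E^{k+1}}_F^2\le\norm{E^k}_F^2-\norm{E^kp^k}^2/\norm{p^k}^2.
\]
Along an infinite run, therefore, $x^k+p^k=B^kE^kp^k=o(\norm{p^k})$. The Armijo and Wolfe ratios of the unit trial thus tend to $1/2>c_1$ and $0<c_2$.
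\end{proof}

Fix even, convex, Lipschitz, semialgebraic $C^2$ functions $\psi,\chi$ on $\R$, with $\psi(t)=t^2/2$ for $|t|\le1$ and $\chi(t)=|t|$ for $|t|\ge1$. For $a>0$ put
\[
 \psi_a(t)=a^2\psi(t/a),\qquad s\vee_at=\tfrac12\bigl(s+t+a\chi((s-t)/a)\bigr).
\]
The smoothed maximum $s\vee_at$ is convex, nondecreasing and at least $\max\{s,t\}$, with equality when $|s-t|\ge a$. It commutes with adding the same number to both arguments, so it preserves the first property of $\cF$.

An \emph{insert} is a function $G\in\cF$ with $0\notin V_G$ and $G(x)\le\norm x^2+O(\norm x)$ at infinity. Given $f\in\cF$, put $\widehat G=(G+C)\vee_1\frac12\norm\cdot_{K_f}^2$. Take $C$ so large that $\widehat G=G+C$ near $V_G\cup\{G\le G(0)+1\}$. Since $K_f\succeq3I$, there is $R_0$ such that $\widehat G(x)=\frac12\norm x_{K_f}^2$ for $\norm x\ge R_0/2$. For small $r>0$, define
\[
 f_r(z_f+rx)=f(z_f)+r^2\widehat G(x)\quad(\norm x\le R_0),\qquad f_r=f\quad\text{elsewhere}.
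\]
Then $f_r\in\cF$ and $f_r\ge f$. Its minimizer is $z_f+rz_G$, with Hessian $K_G$, and $V_{f_r}=V_f\cup(z_f+rV_G)$.

\begin{lemma}[Insertion at a skipped scale]\label{lem:insert}
Let $\cH\subset\SPD$ be compact, and let $\cO$ be a neighborhood of $\{0\}\times\cH$. For each $\varepsilon>0$ there are arbitrarily small $r$ such that the following hold outside an event of probability at most $\varepsilon$.
\begin{enumerate}
\item[(i)] If the run on $f$ fails, then the run on $f_r$ is the same.
\item[(ii)] Suppose the run on $f$ succeeds and $H^k\in\cH$ for all large $k$, or for the last $k$ if it stops. Then the run on $f_r$ reaches a state $(z_f+rx,H)$ with $(x,H)\in\cO$. From there it is the run on $G$ from $(x,H)$, with positions mapped by $x\mapsto z_f+rx$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $z_f=0$ and $f(0)=0$. Shrink $\cO$ so that $x\notin V_G$ and $G(x)<G(0)+1$ on it. The last sentence of (ii) then follows from Lemma~\ref{lem:basic}(i) and (ii).

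\proofstep{1}{Failing runs}
An essential point of the $k$th search lies on the segment $[x^k,x^{k+1}]$. So the essential points of a failing run converge to its nonzero limit. None of them is $0$, since Wolfe holds there and the run would stop. Hence
\begin{equation}\label{eq:clear}
 \text{the essential points of a failing run are bounded away from }z_f.
\end{equation}
By Lemma~\ref{lem:basic}(ii), such a run is unchanged for all small $r$.

\proofstep{2}{Successful runs}
Consider an infinite run as in (ii), and suppose that
\begin{equation}\label{eq:gap}
 \Lambda\norm{x^k}\le r\le\norm{x^{k-1}}/\Lambda
\end{equation}
with $k$ and $\Lambda$ large. By Lemma~\ref{lem:quad}, all essential points before $x^k$ have norm at least $\norm{x^{k-1}}>R_0r$. So the run on $f_r$ is unchanged up to $(x^{k-1},H^{k-1})$, and its next trial point is $x^k$. There
\[
 f_r(x^k)=O(\norm{x^{k-1}}^2/\Lambda^2),\qquad\nabla f_r(x^k)=O(\norm{x^{k-1}}/\Lambda),
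\]
and the same bounds hold for $f$. The Armijo and Wolfe ratios are thus near $1/2$ and $0$, and the trial is accepted. The gradient difference is $K_fs^{k-1}+O(\norm{s^{k-1}}/\Lambda)$, so the new matrix is $H^k+O(1/\Lambda)$. Also $\norm{x^k/r}\le1/\Lambda$.

Consequently there are $\Lambda$ and $k_0$, depending on the input, such that (ii) holds whenever \eqref{eq:gap} holds for some $k\ge k_0$. Apart from a bounded set, the remaining positive values of $\log(1/r)$ lie within $\log\Lambda$ of the numbers $\log(1/\norm{x^k})$. The gaps between these numbers tend to infinity. So the remaining values have density zero in $(0,\infty)$.

If instead the run stops at $x^k=0$, then (ii) holds for all small $r$. Indeed, $f_r(0)\to0$, $\nabla f_r(0)\to0$, and the last tests are strict.

\proofstep{3}{Choice of the scale}
For almost every input, the values of $\log(1/r)$ violating (i) or (ii) have density zero. By Fubini's theorem and dominated convergence, the probability of a violation, averaged over $\log(1/r)\in[T,2T]$, tends to zero as $T\to\infty$.
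\end{proof}

Lemma~\ref{lem:insert} controls the position. The following insert controls the matrix.

\begin{lemma}[Focusing insert]\label{lem:focus}
Let $\cH\subset\SPD$ be compact, $\delta>0$ and $L\ge3$. There are an insert $G$ with $V_G=\emptyset$ and $K_G\succeq LI$, and a neighborhood $\cO$ of $\{0\}\times\cH$, such that every run on $G$ from $\cO$ makes at least two steps, succeeds, and has $\norm{E_{K_G}(H^k)}\le\delta$ for $k\ge2$.
\end{lemma}
\begin{proof}
Let $K_0=\left(\begin{smallmatrix}1&t\\t&1+t^2\end{smallmatrix}\right)$, with $t$ so large that $H_{21}+tH_{22}>0$ on $\cH$. Then $HK_0(x-e_1)$ is not parallel to $x-e_1$ for $(x,H)$ in some compact neighborhood $\cO$ of $\{0\}\times\cH$. For large $\Lambda$, put $K=\Lambda K_0$ and
\[
 G(x)=\tfrac12\norm{x-e_1}^2+\psi_a(\norm{x-e_1}_{K-I}).
\]
Take $a$, depending on $\Lambda$, so large that $G=\frac12\norm{\cdot-e_1}^2_K$ near the initial sublevel sets of all runs from $\cO$. By Lemma~\ref{lem:quad} these runs succeed, and $\norm{E_K(H^k)}$ is nonincreasing.

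Put $z^k=K_0^{1/2}(x^k-e_1)$. Let $e,e'$ be orthonormal, with $e$ parallel to $z^1-z^0$. By compactness, there is $C$ independent of $\Lambda$ such that
\[
 |e'^Tz^1|=|e'^Tz^0|\ge1/C,\qquad\norm{z^1}\le\norm{z^0}\le C,\qquad \lambda:=e'^TK^{1/2}H^0K^{1/2}e'\ge\Lambda/C.
\]
In particular $z^1\ne0$. We have $E_K(H^1)=(\lambda-1)e'e'^T$, and $z^2-z^1$ is parallel to $(e^Tz^1)e+\lambda(e'^Tz^1)e'$. Hence
\[
 \norm{E_K(H^2)}=\frac{|\lambda-1|(e^Tz^1)^2}{(e^Tz^1)^2+\lambda^2(e'^Tz^1)^2}=O(1/\Lambda).\qedhere
\]
\end{proof}

\begin{lemma}[Trapping insert]\label{lem:trapinsert}
For each $\eta$ and $h$ there are $\delta\in(0,1)$ and $L\ge3$ with the following property. For every $K\succeq LI$ there are an insert $G$, with $V_G$ a single point, and a neighborhood of $\{0\}\times\{H:\norm{E_K(H)}\le\delta\}$ from which every run with parameters in $\cP_h$ fails by converging to that point.
\end{lemma}
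\begin{proof}
Take $\Phi,\mathcal U,\varepsilon_0$ from Proposition~\ref{prop:trap}, and fix $(\bar x,\bar H)\in\mathcal U$. Choose $\delta$ such that $(\bar x,\bar H^{1/2}(I+E)\bar H^{1/2})\in\mathcal U$ for all symmetric $E$ with $\norm E\le\delta$. Choose $L\ge\max\{3,\norm{\bar H^{-1}}/\varepsilon_0\}$. Given $K$, put $T=\bar H^{1/2}K^{1/2}$ and
\[
 F(x)=\Phi(Tx+\bar x)+\norm{T^{-1}(Tx+\bar x)}^2.
\]
We have $\norm{T^{-1}}^2\le\varepsilon_0$. By Lemma~\ref{lem:basic}(i), all runs on $F$ with $(Tx^0+\bar x,TH^0T^T)\in\mathcal U$ converge to $-T^{-1}\bar x\ne0$, and $F>0$ at their essential points. These initial states form the required neighborhood.

It remains to make $F$ quadratic near its minimizer $z$. Since $0\notin\partial\Phi(0)$, we have $F<0$ on a closed disc centered at $z$. Also $F(x)\ge F(z)+\norm{x-z}^2$. Put
\[
 G(x)=F(x)\vee_a\bigl(F(z)+2a+\tfrac12\norm{x-z}^2+2\psi_a(\norm{x-z})\bigr).
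\]
Near $z$ this equals $F(z)+2a+\frac32\norm{x-z}^2$. Since $\psi_a(t)=O(a|t|)$, it equals $F$ outside the disc when $a$ is small. Thus $G$ is an insert, and Lemma~\ref{lem:basic}(ii) preserves the runs.
\end{proof}

\subsection{Completion of the main proof}\label{sec:completion}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\proofstep{1}{One round}
Fix $f\in\cF$, $\varepsilon>0$, $\eta$, $h$ and an open disc centered at $z_f$. Take $\delta$ and $L$ from Lemma~\ref{lem:trapinsert}. By Lemma~\ref{lem:quad}, the matrices of each successful run lie in a compact subset of $\SPD$. One compact set $\cH$ therefore serves for all successful runs, outside an event of probability $\varepsilon/3$.

Apply Lemma~\ref{lem:insert}, with error $\varepsilon/3$, to the insert of Lemma~\ref{lem:focus}. Let $K\succeq LI$ be the Hessian at the new minimizer. The successful runs still succeed, and now they eventually satisfy $\norm{E_K(H^k)}\le\delta$. Apply Lemma~\ref{lem:insert} again, with error $\varepsilon/3$, to this compact set of matrices and the insert of Lemma~\ref{lem:trapinsert}.

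We obtain $\tilde f\in\cF$ with $\tilde f\ge f$ and with one new nonsmooth point. If both scales are small, then $\tilde f=f$ outside the given disc and $z_{\tilde f}$ lies inside it. Outside an event of probability $\varepsilon$, failing runs are unchanged, and formerly successful runs with parameters in $\cP_h$ fail by converging to the new point.

\proofstep{2}{The semialgebraic objective}
Choose $\eta$ so that $(c_1,c_2)\in\cP_{\sqrt2}\cup\cP_1$ with probability at least $1-\varepsilon$. Starting from any $f\in\cF$, one round for each value of $h$ gives failure with probability at least $1-3\varepsilon$. Starting from $\frac32\norm x^2$, on which all runs succeed, proves (b). For a fixed parameter pair, one round suffices.

\proofstep{3}{Probability one}
By Step~2 and \eqref{eq:clear}, we can choose inductively $f_1\le f_2\le\cdots$ in $\cF$ and nested closed discs $\Delta_j$, centered at $z_{f_j}$ and of radius below $2^{-j}$, such that:
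\begin{itemize}
\item with probability at least $1-2^{-j}$, the run on $f_j$ fails, and its essential points and limit lie outside $\Delta_j$;
\item $f_{j+1}=f_j$ outside $\Delta_j$, and $z_{f_{j+1}}$ is interior to $\Delta_j$.
\end{itemize}
Let $f=\sup_jf_j$. On $\Delta_1$, convexity bounds every $f_j$ by the maximum of $f_1$ on the boundary. So $f$ is finite, and $f-\frac12\norm\cdot^2$ is convex. Outside $\Delta_j$ we have $f=f_j$, and $f_j$ has no stationary point there. Hence the minimizer of $f$ is the common point of the discs, and $f$ has the stated regularity. By Lemma~\ref{lem:basic}(ii), the run on $f$ fails with probability at least $1-2^{-j}$ for every $j$. This proves (a).
\end{proof}

\subsection{Sharpness in the semialgebraic class}\label{sec:sharp}
We use two known results. First, every infinite Armijo--Wolfe BFGS run on a convex function, with bounded gradients and $d^k\to0$, satisfies \cite[Theorem~2]{Xie}
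\begin{equation}\label{eq:xie}
 \frac1n\sum_{k<n}\frac1{\gamma^k}\to\infty.
\end{equation}
Second, a continuous semialgebraic $f:\R^2\to\R$ is analytic outside a closed semialgebraic set $\Sigma$ of dimension at most one \cite{BCR}. Near each point of $\Sigma$ outside a finite set $\Sigma_0$, the set $\Sigma$ is a regular analytic arc $u\mapsto m(u)$, and the Puiseux theorem with parameters \cite{Paw} applies. That is, in coordinates $x=m(u)+te$ with $e$ transversal, $f$ is on each side an analytic function of $(u,|t|^{1/p})$, for some integer $p\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\proofstep{1}{A comparison field}
The restriction of $f$ to $\Sigma\setminus\Sigma_0$ has finitely many critical values. Choose $b>\min f$ such that $(\min f,b)$ contains none of them and no point of $f(\Sigma_0)$. Suppose an infinite run has $f(x^0)<b$ and $\lim f(x^k)>\min f$. The limiting level set meets $\Sigma$ in finitely many points, so $x^k\to\bar x$ by Lemma~\ref{lem:conv}.

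Take the arc of $\Sigma$ through $\bar x$. If $\bar x\notin\Sigma$, take instead a segment through $\bar x$ parallel to $\nabla f(\bar x)$. Parametrize it so that $f(m(u))=u$. Since $f$ is locally Lipschitz, $f=u+|t|F_\pm(u,|t|^{1/p})$ with $F_\pm$ analytic. In particular $\nabla^2f=O(1/|t|)$. Consider
\[
 W(x):=\nabla f(x)^Tm'(f(x))=1+|t|\partial_uF_\pm+\nabla f(x)^T\bigl(m'(f(x))-m'(u)\bigr).
\]
The last bracket is Lipschitz and $O(|t|)$. So $W$ has bounded gradient off the arc and tends to $1$ on it. It therefore extends to a Lipschitz function near $\bar x$ with $W(\bar x)=1$.

\proofstep{2}{The energy estimate}
For large $k$ put $w^k=m'(f(x^k))$. Convexity gives $f(x^k)-f(x^{k+1})\le d^k$, so $w^{k+1}-w^k=O(d^k)$. Hence
\[
 (y^k)^Tw^{k+1}=W(x^{k+1})-W(x^k)+O(d^k)=O(\norm{s^k}).
\]
The angle between $s^k$ and $\pm w^k$ is bounded below. Otherwise, along a subsequence, $(s^k)^Ty^k=o(\norm{s^k})$ while $d^k/\norm{s^k}$ has a positive limit, contrary to Wolfe. So $w^{k+1}$ is $(1+O(d^k))w^k$ plus a multiple of $s^k$. By \eqref{eq:B} and strong convexity, the numbers $\mathcal E^k=(w^k)^TB^kw^k\ge0$ satisfy
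\[
 \mathcal E^{k+1}\le(1+Cd^k)\bigl(\mathcal E^k-W(x^k)^2/\gamma^k\bigr)+C.
\]
The product of the factors $1+Cd^k$ converges. Dividing by its partial products and summing gives $\sum_{k<n}1/\gamma^k=O(n)$, which contradicts \eqref{eq:xie}.
\end{proof}

\section{Concluding remarks}
Under Gaussian--Wishart initialization, BFGS has no positive lower bound on its probability of success over strongly convex semialgebraic functions in the plane. Without semialgebraicity at the minimizer, that probability can be zero. The construction turns the superlinear convergence of the method against it: nearly all runs arrive at a predictable state, where a trap can be placed.

Two questions are not settled here. The restriction $c_1<1/2$ is needed in Lemma~\ref{lem:quad}, and we do not know whether almost-sure failure occurs for larger $c_1$. We also do not know whether it can occur for a coercive semialgebraic function that is not strongly convex, or that has more than two variables.

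\appendix
\section{Exact certificates}\label{app}
\subsection{The linearized recursion}
Write
\[
 \dot s^0=(\sigma,\tau)^T,\quad\dot p^1=(\sigma',\tau')^T,\quad e=\dot D^0/D^0,\quad e'=\dot D^1/D^1,\quad U=\dot g^0=aq^0,\quad V=\dot g^1=bq^1.
\]
A superscript $+$ denotes the corresponding quantity at time $2$, transported to time $0$ by \eqref{eq:sym}. Thus $\dot p^2=hR(\sigma^+,\tau^+)^T$ and $\dot g^2=R^TU^+$. Put $T=(Q\sigma'+\tau')/\kappa+U_1^+$, so that $\kappa T$ is the variation of $(g^2)^Tp^1$. Differentiating the three equations \eqref{eq:rec} for $k=0$, then for $k=1$, and finally the positions, gives
\begin{align*}
 e'&=e-\tfrac12(\sigma+\tau+U_1-U_2+V_1-V_2),\\
 \sigma'-\tau'&=-\sigma-V_1+V_2+\kappa\bigl(V_1-U_1-Q(V_2-U_2)\bigr),\\
 \sigma'+\tau'&=-\kappa(Q\sigma+\tau)-\kappa h(e'+U_2+V_1),\\
 e^+&=e'-T,\\
 \sigma^++\tau^+&=U_2^+-U_1^+-V_1-hV_2-\tfrac12\kappa hT,\\
 \tau^+&=(\tau'-h\sigma')/\kappa-e^+-V_1+QV_2-U_2^+,\\
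 \dot x^+&=\rho^{-1}R(\dot x^0+\dot s^0+\alpha^1\dot p^1).
\end{align*}
Let $\hat\tau=\tau-U_1+U_2$. Let $l=(1,-1)^T$ if $h=\sqrt2$, and $l=(0,3)^T$ if $h=1$. Define $X=(\xi,Z,S,F)^T$ by
\[
 \xi=(q^0)^T\dot x^0,\quad Z=l^T(\dot x^0+\hat\tau x^0),\quad S=\sigma+\tau+U_1-U_2+\tfrac12\kappa hU_1,\quad F=e+U_1+2\hat\tau.
\]
The terms in $U^+$ cancel in $X^+$. When $U=0$, $X$ vanishes exactly on multiples of the scaling variation $(\dot x^0,\dot s^0,e)=(x^0,s^0,2)$. That variation has $\hat\tau=-1$, so in computing $X^+$ we may assume $\hat\tau=0$.

For $h=\sqrt2$ this gives $\tau=\frac{1+\sqrt2}2a$, $\sigma=S-3\tau$, and
\begin{gather*}
 \sigma'-\tau'=-S+\tfrac{4+3\sqrt2}4a-b,\qquad
 \sigma'+\tau'=\tfrac{1+2\sqrt2}2S-(1+\sqrt2)F-\tfrac{7+4\sqrt2}4a,\\
 \hat\tau^+=\tfrac{19\sqrt2-20}4S+\tfrac{2-3\sqrt2}2F+\tfrac{\sqrt2-18}8a+\tfrac{5\sqrt2-4}2b.
\end{gather*}
We obtain \eqref{eq:lin} with $w=(0,1,1,0)^T$, $\nu=2+2\sqrt2$ and
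\[
 \renewcommand{\arraystretch}{1.3}
 (M\,|\,u\ v)=\left(\begin{array}{cccc|cc}
 -4&\sqrt2&-\frac{5+3\sqrt2}2&1+2\sqrt2&\frac{21+18\sqrt2}4&1\\
 -4\sqrt2&4&7-12\sqrt2&2+4\sqrt2&\frac{23+5\sqrt2}2&2-4\sqrt2\\
 0&0&\frac{\sqrt2-5}4&\frac12&\frac{5+6\sqrt2}8&\frac{2\sqrt2-3}2\\
 0&0&\frac{13\sqrt2-14}2&2-2\sqrt2&\frac{\sqrt2-14}4&4\sqrt2-4
 \end{array}\right).
\]
Formula \eqref{eq:omega} follows by differentiating $(g^1-g^0)^Tx^1+(g^0+g^1)^Ts^0$.

For $h=1$ we get $\tau=7a$, $\sigma=S-19a$, and
\[
 \sigma'-\tau'=-S+9a-9b,\quad\sigma'+\tau'=\tfrac12S-F-\tfrac52a+2b,\quad\hat\tau^+=\tfrac94S-\tfrac32F-\tfrac{29}4a+\tfrac{33}2b.
\]
We obtain \eqref{eq:lin} with $w=(\frac12,-\frac72,5,0)^T$, $\nu=158$ and
\[
 (M\,|\,u\ v)=\left(\begin{array}{cccc|cc}
 -4&8&-61/2&7&1489/2&103\\
 0&4&27/2&-9&41/2&99\\
 0&0&-3/8&1/4&23/8&5/4\\
 0&0&13/4&-3/2&-65/4&41/2
 \end{array}\right).
\]

\subsection{Proof of Proposition~\ref{prop:cert}}
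For $h=\sqrt2$ and $h=1$, respectively, take
\[
 Y=\Bigl(\tfrac{2+7\sqrt2}8,\tfrac{3+4\sqrt2}2,\tfrac12,-\tfrac{7\sqrt2}4\Bigr)^T,\qquad Y=(109,-31,-1,-13)^T.
\]
Substitution gives $MY+u=0$ and $w^TY=\nu$. The three required determinants are nonzero:
\begin{center}
\begin{tabular}{cccc}
\toprule
$h$&$\det(e_1^TM^j)_{j=0}^3$&$\det(Mv,u,v,Y)$&$\det(I-M)$\\\midrule
$\sqrt2$&$(125\sqrt2-664)/4$&$(1688\sqrt2-551)/32$&$-7(1+6\sqrt2)/4$\\
$1$&$57663$&$-22114269/4$&$-315/8$\\\bottomrule
\end{tabular}
\end{center}
This proves (i), (ii) and the first part of (iv).

The equation in (iii) is $Mu+b_0Mv+a_1u+b_1v=a_2Y$. Its solutions $(b_0,a_1,b_1,a_2)$ are
\begin{gather*}
 \frac{(-4585-12752\sqrt2,\ 26064-11364\sqrt2,\ 31326+23737\sqrt2,\ -31328-22896\sqrt2)}{6752\sqrt2-2204}\qquad(h=\sqrt2),\\
 \frac{(-2915189,\ 7932298,\ 1507084,\ -2694536)}{1638094}\qquad(h=1).
\end{gather*}
With $X_1=u+b_0v$, they give the following rounded values, which have the required signs.
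\begin{center}
\begin{tabular}{ccccccc}
\toprule
$h$&$b_0$&$\xi_1$&$a_1$&$\zeta_1$&$b_1$&$a_2$\\\midrule
$\sqrt2$&$-3.08$&$8.5$&$1.36$&$21.7$&$8.84$&$-8.67$\\
$1$&$-1.78$&$561.2$&$4.84$&$63.6$&$0.92$&$-1.64$\\\bottomrule
\end{tabular}
\end{center}
Finally, for $h=\sqrt2$ the constant solution with $(a,b)=(-1,0)$ is
\[
 X=-\Bigl(\tfrac{305+442\sqrt2}{497},\tfrac{614+647\sqrt2}{497},\tfrac{55+25\sqrt2}{142},\tfrac{45-128\sqrt2}{142}\Bigr)^T.
\]
It has $\zeta>1.1$ and $\omega>2.8$, which completes (iv).\qed

\end{document}
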